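# BOUNDARY ESTIMATION IN DECONVOLUTION: ASYMPTOTIC NORMALITY FOR EVERY KNOWN ERROR LAW AND MINIMAX RATES FOR SELF-DECOMPOSABLE ERRORS

Claude

*Autonomous unpublished manuscript*

*Abstract:* We estimate the location of a jump of a density from a sample with additive errors of known distribution. The jump size is bounded away from zero, and the density has smoothness $s$ on each side of the jump separately. When the jump is an endpoint of the support, we construct an estimator that is consistent and, after bias centring, asymptotically normal for every error distribution. Interior jumps are covered when the characteristic function of the error has no zeros. For ordinary smooth errors of order $\beta$ the estimator achieves the rate $n^{-(s+1)/(2s+2\beta+1)}$. For every nondegenerate self-decomposable error we express the minimax rate through the Lévy measure and the Gaussian component. The rate is determined up to constants when the order of smoothness of the error exceeds a critical value, equal to $1/2$ or $1$, and up to a factor $n^{o(1)}$ otherwise. An asymptotically normal estimator attains it in the first case, and comes within any power of $n$ in the second.

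*Key words and phrases:* Asymptotic normality, Carleman formula, change point, deconvolution, endpoint, minimax rate, self-decomposable distribution.

## 1. Introduction

We study the problem of locating a jump of a density, and in particular an endpoint of its support, from observations that contain measurement errors. Such a location is needed before a density estimator can be corrected for edge effects. It is also the parameter of interest in stochastic frontier models.

Delaigle and Gijbels (2006) maximize the absolute derivative of a deconvolution kernel estimator. Their Theorem 3.1 gives a normal limit when the characteristic function of the error has no zeros and decays like $|t|^{-\beta}$, and the density has three bounded derivatives away from the jump. For $\beta>1/2$ the resulting rate is $n^{-2/(2\beta+3)}$, or $n^{-3/(2\beta+5)}$ if the one-sided first derivatives agree at the jump. The former is the minimax rate for piecewise Lipschitz densities (Neumann (1997)).

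In the white noise model, Goldenshluger, Tsybakov and Zeevi (2006) obtain the optimal rate $n^{-(s+1)/(2s+2\beta+1)}$, $\beta>1/2$, for the sum of a step and a function of smoothness $s$. See also Goldenshluger, Juditsky, Tsybakov and Zeevi (2008). The first of these papers remarks that smoothness imposed separately on the two sides does not improve the Lipschitz rate. Its estimator is a zero crossing, and Bengs and Holzmann (2019) prove asymptotic normality of a zero-crossing estimator in kink regression.

For endpoints, Goldenshluger and Tsybakov (2004) and Brunel, Klusowski and Yang (2021) use extreme observations under particular error distributions, and Meister (2006) uses moments. That information on the support can compensate for zeros of the characteristic function is known in density estimation. See Meister (2007), and Belomestny and Goldenshluger (2021) for a related Laplace transform method.

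We improve the theorem of Delaigle and Gijbels in three ways.

1. At an endpoint, the normal limit holds with no assumption on the known error distribution. It is uniform over the class of densities, it can be studentized, and it comes with a bound on the actual mean squared error.
2. One-sided smoothness of any order is exploited. Under the assumptions that they make on the density, the rate becomes $n^{-4/(2\beta+7)}$, whether or not any derivatives agree at the jump. The remark quoted above therefore does not hold in the density model.
3. We determine the minimax rate for all nondegenerate self-decomposable errors, up to constants above a critical order of smoothness and up to $n^{o(1)}$ otherwise. This class contains the normal, stable, Laplace, gamma, logistic, Student and lognormal laws. Above the critical order, a single formula covers ordinary smooth errors, supersmooth errors and errors of neither type. It shows that the modulus of the characteristic function does not determine the rate at an endpoint.

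Several ingredients are borrowed. The two-stage zero-crossing scheme follows Goldenshluger, Tsybakov and Zeevi (2006). Eliminating the jumps of the derivatives is familiar from noiseless Fourier reconstruction (Eckhoff (1995), Batenkov (2015)). Our boundary kernels use the quenching functions of Carleman, Goluzin and Krylov (see Aizenberg (1993)). The function $H$ in our rate formula is the symmetric part of that of Pruitt (1981).

Section 2 describes the estimator, Section 3 states the results, and Section 4 evaluates them in examples. All proofs are in Section 5.

## 2. The Estimation Method

We observe i.i.d. variables $Y_j=X_j+Z_j$, $j=1,\dots,n$, where $X_j$ has density $f$ and is independent of $Z_j$, which has known law $G$. Write $\varphi(z)=Ee^{izZ}$ and $M(y)=Ee^{-yZ}$.

Fix $A<B$, $s>0$ and $L\ge d_0>0$. Let $\ell$ be the largest integer strictly less than $s$, and let $s_1=\min(s,1)$. The class $\mathcal F$ consists of the densities $f\le L$ for which there are $\tau\in[A,B]$ and polynomials $P_\pm$, of degree at most $\ell$ and with coefficients bounded by $L$, such that
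$$
\begin{aligned}
&|f(\tau+u)-P_\pm(u)|\le L|u|^s\quad(0<\pm u\le1),\\
&|d|\ge d_0,\ \text{ where } d=P_+(0)-P_-(0),\\
&|f(x)-f(x')|\le L|x-x'|^{s_1}\quad(x,x'<\tau).
\end{aligned}\tag{2.1}
$$
Thus $\tau$ is the first discontinuity of $f$. The boundary class $\mathcal F_0$ consists of those $f\in\mathcal F$ that vanish on $(-\infty,\tau)$. Right endpoints are handled by changing signs.

Fix an odd function $K_0\in C_c^\infty(-1/8,1/8)$ with $\int_0^\infty K_0=1$. Fix an even function $K_1\in C_c^\infty(-1,1)$, equal to $1$ on $[-1/2,1/2]$, with $\int_0^\infty u^jK_1(u)\,du=0$ for $j=0,\dots,\ell$. The moments can be adjusted on $(1/2,1)$, so such a function exists. Maximizing the derivative of an estimator with kernel $K$ corresponds to using $K''$ in place of $K_1$. Since $\int_0^\infty uK''(u)\,du=K(0)\ne0$, that method cannot satisfy the moment condition for $j=1$.

Put $I=\mathbb R$ when working with $\mathcal F$ and $I=[-1,\infty)$ when working with $\mathcal F_0$. With $m=\ell+3$, let
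$$\|g\|_I=\sup_{u\in I}(1+|u|)^m\{|g(u)|+|g'(u)|\}.$$
For a bandwidth $h$, Lemma 5.2 constructs real functions $W_0,W_1$ such that the functions $\psi_i(u)=EW_i(u+Z/h)$ satisfy
$$\|\psi_i-K_i\|_I\le \frac{d_0}{4L}\quad(i=0,1),\qquad \int_0^\infty u^j\psi_1(u)\,du=0\quad(j=0,\dots,\ell).\tag{2.2}$$
For $\mathcal F$, the same moments over $(-\infty,0)$ also vanish. For $\mathcal F_0$, nothing is required of $\psi_i$ to the left of $-1$, and this freedom is what allows an arbitrary error law.

Define
$$\hat J_i(t)=\frac1{nh}\sum_{j=1}^nW_i\Big(\frac{Y_j-t}h\Big),\qquad J_i(t)=E\hat J_i(t)=\int\psi_i(u)f(t+hu)\,du .$$
Let $\tilde\tau$ be the smallest $t\in[A,B]$ with $|\hat J_0(t)|\ge d_0/2$, and let $\tilde\tau=B$ if there is none. The estimator is
$$\hat\tau=\text{the smallest minimizer of }|\hat J_1|\text{ on }[\tilde\tau-h/4,\ \tilde\tau+h/4].\tag{2.3}$$
Its standard error is estimated by
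$$\hat s_n=\frac{\hat v(\hat\tau)}{\sqrt{nh}\,|\hat J_1'(\hat\tau)|},\qquad \hat v(t)^2=\frac1{nh}\sum_{j=1}^nW_1^2\Big(\frac{Y_j-t}h\Big).$$

## 3. Asymptotic Distribution and Optimality of the Estimator

The kernels depend on $h=h(n)$ and on a number $V=V(n)$ that bounds the amplification of noise. Fix $\gamma>0$ and an even integer $q\ge\max\{4,(8s+12)/\gamma\}$. Below, $C_0$ is the constant of Lemma 5.2, which does not depend on $G$. We write $\log_\pm x=\max(\pm\log x,0)$.

**Condition A.**

- (A1) $h\to0$, $V\ge1$ and $V^2/(nh)=O(h^\gamma)$.
- (A2) $V|\varphi(t)|\ge1$ for $|t|\le C_0/h$.
- (A3) There are $T\in(0,1/h]$ and $y\in[0,1/h]$, with $M(qy)\le V^{q-2}M(2y)^{q/2}<\infty$, such that $S(t)=V|\varphi(t+iy)|/\sqrt{M(2y)}$ satisfies
$$h\int_{-T}^T\log_+S(t)\,dt\ge C_0,\qquad h\int_{-T}^T\log_-S(t)\,dt\le1 .$$

When $y=0$, the requirement on $M$ holds automatically. A positive $y$ tilts the kernels exponentially and takes advantage of a light left tail of the error.

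**Theorem 3.1.** *Consider the class $\mathcal F$ under (A1) and (A2), or the class $\mathcal F_0$ under (A1) and (A3). The following statements hold uniformly over the class.*

*(i) For large $n$, $J_1$ has a unique zero $\tau_h$ in $[\tau-h/2,\tau+h/2]$, and*
$$|\tau_h-\tau|\le b_n:=\frac{2(\ell+2)L}{d_0}\,h^{s+1}\int_I|u|^s|\psi_1(u)|\,du=O(h^{s+1}).$$
*Moreover, $v_n^2=h^{-1}EW_1^2\{(Y-\tau_h)/h\}$ satisfies $c\le v_n\le CV$ for positive constants $c,C$.*

*(ii) $E(\hat\tau-\tau)^2=O(h^{2s+2}+hV^2/n)$.*

*(iii) If (A3) is used with $y>0$, suppose also that*
$$(V/v_n)^q\{V^2/(nh)\}^{q/2-1}\to0\tag{3.1}$$
*uniformly. No further condition is needed in the other cases. Then*
$$\sqrt{\frac nh}\;\frac{|d|\psi_1(0)(\hat\tau-\tau_h)}{v_n}\xrightarrow{L}N(0,1),\qquad \frac{\hat\tau-\tau_h}{\hat s_n}\xrightarrow{L}N(0,1).\tag{3.2}$$

The bias $\tau_h-\tau$ need not be negligible in (3.2), but its bound $b_n$ is computable. Hence, with $z_{\alpha/2}$ the upper normal quantile, the interval $\hat\tau\pm(b_n+z_{\alpha/2}\hat s_n)$ has asymptotic coverage at least $1-\alpha$, uniformly over the class.

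**Corollary 3.1.** *In each of the following cases the estimator can be tuned so that (3.2) holds together with the stated property.*

*(a) For every error law, the root mean squared error over $\mathcal F_0$ is $O\{(\log n)^{-(s+1)}\}$. If $\varphi$ has no real zeros, $\hat\tau$ is uniformly consistent over $\mathcal F$.*

*(b) If $|\varphi(t)|\ge c(1+|t|)^{-\beta}$ for all real $t$, the root mean squared error over $\mathcal F$ is $O(n^{-(s+1)/(2s+2\beta+1)})$.*

*(c) The rate in (b) holds over $\mathcal F_0$ if $|\varphi(t)|\ge p(t)(1+|t|)^{-\beta}$, where $p\ge0$ and $\int_{-T}^T\log_-p=O(T)$ as $T\to\infty$.*

We now turn to optimality. A law is self-decomposable if and only if it is infinitely divisible, with
$$\log\varphi(t)=i\mu t-\frac{\sigma^2t^2}2+\int(e^{itx}-1-itx1_{\{|x|\le1\}})\,\Pi(dx),\qquad \Pi(dx)=\frac{k(x)}{|x|}\,dx,\tag{3.3}$$
where $k\ge0$ is nondecreasing on $(-\infty,0)$ and nonincreasing on $(0,\infty)$ (Sato (1999), Corollary 15.11). For such a law and $t>0$, set
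$$H(t)=\sigma^2t^2+\int\min(1,t^2x^2)\,\Pi(dx),\qquad \beta(t)=tH'(t).$$
The function $\beta(t)$ is the order of smoothness of the error at frequency $t$. If the law is nondegenerate, $\beta(t)$ increases to a limit $\beta_\infty\in(0,\infty]$.

Put $\kappa=1$ if the class is $\mathcal F_0$ and $\Pi(-\infty,0)=0$, and put $\kappa=2$ in all other cases. Define $T_n$ and $h_n$ by
$$T_n^{2s+1}e^{\kappa H(T_n)}=n,\qquad h_n=\begin{cases}1/T_n&\text{for }\mathcal F,\\ 1/\{T_n\beta(T_n)\}&\text{for }\mathcal F_0.\end{cases}\tag{3.4}$$
Let $R_n=\inf_{\check\tau}\sup_f\{E(\check\tau-\tau)^2\}^{1/2}$, where the infimum is over all estimators and the supremum is over the class considered.

**Theorem 3.2.** *Let $G$ be nondegenerate and self-decomposable, and let $L$ exceed a constant depending only on $s$ and $d_0$. The following holds for each of the classes $\mathcal F$ and $\mathcal F_0$.*

*(i) If $\kappa\beta_\infty>1$, then $R_n\asymp h_n^{s+1}$. An estimator (2.3) attains this rate and satisfies (3.2).*

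*(ii) If $\kappa\beta_\infty\le1$, then $R_n=n^{-1/(1+\kappa\beta_\infty)+o(1)}$. For every $\epsilon>0$, an estimator (2.3) has root mean squared error $O(n^{-1/(1+\kappa\beta_\infty)+\epsilon})$ and satisfies (3.2).*

**Remark 1.** Theorem 3.2 assumes no moments, symmetry or regular variation. An endpoint can be easier to locate than an interior jump for two separate reasons. The resolution improves by the factor $\beta(T_n)$. In addition, if the Lévy measure vanishes on the negative half-line, $e^{2H}$ is replaced by its square root.

**Remark 2.** The tuning uses $s$, $L$ and $d_0$. We do not treat adaptation or optimize constants. Part (ii) identifies only the exponent. For ordinary smooth errors with $\beta<1/2$, Neumann (1997) has the exact order under his assumptions.

## 4. Examples

The table gives the order of $1/h_n$, computed from (3.4). In each case the minimax rate is $h_n^{s+1}$.

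| Error | Jump (class $\mathcal F$) | Left endpoint (class $\mathcal F_0$) |
|---|---|---|
| Laplace | $n^{1/(2s+5)}$ | $n^{1/(2s+5)}$ |
| Gamma, shape $\beta>1$ | $n^{1/(2s+2\beta+1)}$ | $n^{1/(2s+\beta+1)}$ |
| $k(x)=\log_+(1/x)$ for $x>0$, and $0$ for $x<0$; $\sigma=0$ | $e^{\sqrt{\log n}}$ | $\sqrt{\log n}\;e^{\sqrt{2\log n}}$ |
| Reflection of the preceding law | $e^{\sqrt{\log n}}$ | $\sqrt{\log n}\;e^{\sqrt{\log n}}$ |
| Stable, index $a\in(0,2]$ | $(\log n)^{1/a}$ | $(\log n)^{1+1/a}$ |

In the third and fourth rows, $\beta(t)=\log t+1/2$ for $t\ge1$. These laws are neither ordinary smooth nor supersmooth. They have the same $|\varphi|$ and different rates at an endpoint. For gamma errors the density of $Y$ vanishes like a power at the endpoint, and the exponent agrees with that of Hall (1982) for error-free endpoint estimation.

The densities in Theorem 3.1 of Delaigle and Gijbels (2006) belong to $\mathcal F$ with $s=3$ and suitable $L,d_0$. For Laplace errors, their rates $n^{-2/7}$ and $n^{-1/3}$ both become $n^{-4/11}$.

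Finally, let $Z$ be the sum of a Laplace variable and an independent uniform variable on $[-1,1]$. Then $\varphi$ has infinitely many zeros. Corollary 3.1(c) applies with $\beta=3$ and $p(t)=c|\sin t|$, and gives a normal limit and the rate $n^{-(s+1)/(2s+7)}$ at an endpoint.

## 5. Proofs of the Results

The positive constants $c,C$ may change from line to line. They do not depend on $n$ or $f$, nor, unless stated, on the bandwidth and frequency parameters. Fourier transforms are $\hat g(z)=\int e^{izx}g(x)\,dx$.

### 5.1. Auxiliary results

The first four lemmas concern a general error law.

**Lemma 5.1.** *Let $K\in C_c^\infty(-1,1)$, $\epsilon>0$ and $I=[-1,\infty)$. There are $C_0,C$ with the following property. Let $a\in(0,1]$ and $\omega\in[0,1]$, and let $S\ge0$ be bounded and measurable on $[-a,a]$, with $\int\log_+S\ge C_0$ and $\int\log_-S\le1$. Then there is a function $g$ with $|g|\le CS$ such that*
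$$\Big\|\int_{-a}^ae^{(it-\omega)u}g(t)\,dt-K(u)\Big\|_I\le\epsilon .$$

**Proof.** Put $x=u+1\ge0$. We can write $K(x-1)=e^{-2x}P(e^{-x})$ with $P\in C^1[0,1]$, and approximate $P$ in $C^1$ by a polynomial. It therefore suffices to approximate each of finitely many functions $e^{-jx}$, $j\ge2$. Factoring out $e^{-\omega x}$, we need to approximate $e^{-px}$ by $\int_{-a}^ae^{itx}g(t)\,dt$, uniformly in $p\in[1,j]$.

Let $w=\vartheta\log_+S-\log_-S$, with $\vartheta\in(0,1]$ chosen so that $\vartheta\int\log_+S=C_0\ge1$. For $\operatorname{Im}z>0$ define
$$Q(z)=\exp\Big\{\frac1{\pi i}\int_{-a}^a\frac{w(t)}{t-z}\,dt\Big\},\qquad F(z)=\frac{(z^2-a^2)^{2m+1}}{(z+i)^{4m+4}}\,Q(z).$$
The function $\log|Q|$ is the Poisson integral of $w$. Hence $Q$ is bounded, its boundary values satisfy $|Q|=e^w\le S$ a.e. on $[-a,a]$, and $\pi\log|Q(ip)|\ge C_0/(2j)-1$. It follows that $|F(ip)|\ge ce^{C_0/(2\pi j)}$, with $c$ independent of $C_0$.

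For $x\ge0$, the function $e^{izx}F(z)$ belongs to the Hardy space $H^2$ of the upper half-plane. Cauchy's formula gives
$$e^{-px}=\int_{\mathbb R}e^{itx}g(t)\,dt,\qquad g(t)=\frac{F(t)}{2\pi i(t-ip)F(ip)},$$
and $|g|\le CS$ on $[-a,a]$.

It remains to bound the integral over $|t|>a$. There, put $\varrho=\min(1,|t|-a)$. The exponent of $Q$ is purely imaginary, and its $r$th derivative is at most $CC_0\varrho^{-r-1}$ in modulus. Thus $|Q^{(r)}|\le CC_0^r\varrho^{-2r}$. By Leibniz's rule,
$$|g^{(r)}(t)|\le CC_0^me^{-C_0/(2\pi j)}\varrho\,(1+|t|)^{-3},\qquad r\le m,\quad |t|>a .$$
In particular, $g1_{\{|t|>a\}}\in C^m(\mathbb R)$. Integrating by parts $m$ times, we see that $\int_{|t|>a}e^{itx}g(t)\,dt$ and its derivative in $x$ are bounded by $CC_0^me^{-C_0/(2\pi j)}(1+x)^{-m}$. A large $C_0$ gives the result. ∎

**Lemma 5.2.** *There is $C_0$, depending only on $s,L,d_0,K_0,K_1$, such that under (A2) for $\mathcal F$, or (A3) for $\mathcal F_0$, there are smooth kernels $W_0,W_1$ with the properties stated in Section 2. For $r\le2$, $p\in\{2,q\}$ and $t\le\tau+h$, they satisfy*
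$$E\big|W_i^{(r)}\{(Y-t)/h\}\big|^p\le ChV^{2p-2}.\tag{5.1}$$
*Under (A2), or (A3) with $y=0$, we also have $\|W_i\|_\infty\le CV$.*

**Proof.** Take a real $K\in C_c^\infty(-1,1)$ and $\epsilon>0$. Under (A3), apply Lemma 5.1 with $a=hT$, $\omega=hy$ and the function $S(t/h)$. Under (A2), set $y=\omega=0$ and $a=C_0$, and let $g$ be $\hat K(-t)/(2\pi)$ times a smooth cutoff supported in $[-C_0,C_0]$. The corresponding approximations converge to $K$ in the Schwartz space as $C_0\to\infty$. In both cases define
$$W(u)=\operatorname{Re}\int_{-a}^a\frac{e^{(it-\omega)u}g(t)}{\varphi(t/h+iy)}\,dt .$$
By Fubini's theorem, $\|EW(\cdot+Z/h)-K\|_I\le\epsilon$ when $C_0$ is large. By Plancherel's theorem,
$$W^{(r)}(u)=VM(2y)^{-1/2}e^{-\omega u}B_r(u),\qquad \|B_r\|_\infty+\|B_r\|_2\le C .$$

The density $f_Y$ of $Y$ is at most $L$. For $f\in\mathcal F_0$ we also have $f_Y(x)\le LP(Z\le x-\tau)\le Le^{py(x-\tau)}M(py)$. So in all cases $f_Y(t+hu)\le Le^{p\omega(u+1)}M(py)$ for $t\le\tau+h$. The expectation in (5.1), with $W$ for $W_i$, is therefore at most
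$$ChV^pM(py)M(2y)^{-p/2}\le ChV^{2p-2}.$$

Applying this to $K_0$ gives $W_0$. The moment functionals in Section 2 are linearly independent on $C_c^\infty(-1,1)$, continuous for $\|\cdot\|_I$, and zero at $K_1$. Choose a dual family in $C_c^\infty(-1,1)$, and approximate its members and $K_1$ as above. The approximants of the dual family have moment matrix $\mathrm{Id}+O(\epsilon)$, and the approximant of $K_1$ has moments $O(\epsilon)$. Subtracting a combination with coefficients $O(\epsilon)$ makes these moments zero. A small $\epsilon$ gives $W_1$. ∎

**Lemma 5.3.** *Uniformly over the class, as $h\to0$,*
$$\sup_{t\le\tau-h/8}|J_0(t)|\le\frac{d_0}4+o(1),\qquad |J_0(\tau)|\ge\frac{3d_0}4-o(1),$$
$$|J_1(\tau)|\le(\ell+2)Lh^s\int_I|u|^s|\psi_1(u)|\,du,$$
$$hJ_1'(t)=d\,\psi_1\Big(\frac{\tau-t}h\Big)+O(h^{s_1})\qquad(|t-\tau|\le h/2).$$

**Proof.** For $t\le\tau+h$, only values $u\in I$ contribute to $J_i(t)$. By (2.2), replacing $\psi_0$ by $K_0$ changes $J_0(t)$ by at most $d_0/4$. By (2.1), the integral $\int K_0(u)f(t+hu)\,du$ is $O(h^{s_1})$ for $t\le\tau-h/8$, and is $d+O(h^{s_1})$ at $t=\tau$.

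Since $f\le L$, we have $|f(\tau+u)-P_\pm(u)|\le(\ell+2)L|u|^s$ for all $\pm u>0$. The moment conditions now give the bound on $J_1(\tau)$.

Similarly, $|f(\tau+u)-P_\pm(0)|\le C|u|^{s_1}$ for all $\pm u>0$. Insert this in $hJ_1'(t)=-\int\psi_1'(u)f(t+hu)\,du$, splitting the integral at $(\tau-t)/h$. This gives the last statement. ∎

**Lemma 5.4.** *Let $D_{ir}=h^r(\hat J_i-J_i)^{(r)}$. Let $\Omega_n$ be the event that $|D_{ir}|\le h^{\gamma/4}$ on $[A-1,\tau+h]$ for $i,r\in\{0,1\}$. Under the conditions of Theorem 3.1, $P(\Omega_n^c)\le Ch^{2s+2}$.*

**Proof.** By Rosenthal's inequality, (5.1) and (A1), for $r\le2$ and $t\le\tau+h$,
$$E|D_{ir}(t)|^q\le C\Big(\frac{V^2}{nh}\Big)^{q/2}+C\Big(\frac{V^2}{nh}\Big)^{q-1}\le Ch^{\gamma q/2}.$$
On an interval of length at least $h$, every $C^1$ function $D$ satisfies
$$\sup|D|^p\le C_ph^{-1}\int(|D|^p+|hD'|^p),\qquad p\ge1.\tag{5.2}$$
Thus $E\sup|D_{ir}|^q\le Ch^{\gamma q/2-1}$ for $r\le1$. Markov's inequality gives $P(\Omega_n^c)\le Ch^{\gamma q/4-1}\le Ch^{2s+2}$. ∎

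In the rest of this subsection, $G$ is nondegenerate and self-decomposable. The monotone pieces of $k$ are the tails of a measure $\Gamma$ on $\mathbb R\setminus\{0\}$, so that
$$\int g\,d\Pi=\int\Gamma(dr)\int_0^1g(rv)\,\frac{dv}v .\tag{5.3}$$
With $\eta(u)=\int_0^u\min(1,v^2)\,dv/v$, this gives
$$H(t)=\sigma^2t^2+\int\eta(t|r|)\,\Gamma(dr),\qquad \beta(t)=2\sigma^2t^2+\int\min(1,t^2r^2)\,\Gamma(dr).$$
Hence $\beta$ is positive and nondecreasing, and $\beta(t)/t^2$ is nonincreasing. In particular, $H$ is convex in $\log t$:
$$H(t)\ge H(T)+\beta(T)\log(t/T)\qquad(t,T>0).\tag{5.4}$$

**Lemma 5.5.** *There are absolute constants $\lambda\ge1$ and $c_*>0$ for which the following holds.*

*(a) For real $t\neq0$, $\ H(|t|/\lambda)+c_*\beta(|t|)\le-\log|\varphi(t)|\le H(|t|)+C\beta(|t|)$.*

*(b) If $\Pi(-\infty,0)=0$ and $|t|\le T$, then*
$$\log\frac{M(2T)}{|\varphi(t+iT)|^2}\le H(T)+C\beta(T),\qquad \log\frac{M(qT)}{M(2T)^{q/2}}\le\Big(\frac q2-1\Big)\{H(T)+C\beta(T)\}.$$

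*(c) If $\Pi$ is supported in $[-r_0,r_0]$, where $r_0\le1$, then for all $z=t+iy$,*
$$\log|\varphi(z)|\le-H(|z|/\lambda)+C(1+y^2)e^{r_0|y|}.$$

*(d) The function $\varphi$ is $C^1$ on $\mathbb R\setminus\{0\}$, and $|\varphi'(t)/\varphi(t)|\le C\beta(|t|)$ for $|t|\ge1$. For each $T>0$ there is a real $a_T$ such that $|t\varphi'(t)/\varphi(t)-ia_Tt|\le C\beta(|t|)$ for $T/2\le|t|\le2T$.*

**Proof.** (a) By (5.3),
$$-\log|\varphi(t)|=\frac{\sigma^2t^2}2+\int\operatorname{Cin}(|tr|)\,\Gamma(dr),\qquad \operatorname{Cin}(u)=\int_0^u\frac{1-\cos v}v\,dv .$$
Both $\operatorname{Cin}$ and $\eta$ are positive on $(0,\infty)$, of exact order $u^2$ at zero, and equal to $\log u+O(1)$ at infinity. So for small $c_*$ and large $\lambda$,
$$\eta(u/\lambda)+c_*\min(1,u^2)\le\operatorname{Cin}(u)\le\eta(u)+C\min(1,u^2).$$
Integrate this against $\Gamma$. The Gaussian terms obey the required inequalities once $\lambda^{-2}+2c_*\le1/2$.

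(b) Formula (3.3) extends to $z=t+iy$ whenever $\int_{|x|>1}e^{-yx}\,\Pi(dx)<\infty$ (Sato (1999), Theorem 25.17). The two logarithms therefore equal, respectively,
$$\sigma^2(t^2+T^2)+\int|1-e^{(it-T)x}|^2\,\Pi(dx)$$
and
$$\Big(\frac{q^2}2-q\Big)\sigma^2T^2+\int\Big(e^{-qTx}-\frac q2e^{-2Tx}+\frac q2-1\Big)\,\Pi(dx).$$
The first integrand, and the second divided by $q/2-1$, are at most $\min(CT^2x^2,\,1+3e^{-Tx})$ for $x>0$. For such an integrand, the inner integral in (5.3) is at most $\eta(Tr)+C\min(1,T^2r^2)$. This proves (b).

(c) The difference $\log|\varphi(z)|-\log|\varphi(t)|$ equals
$$-\mu y+\frac{\sigma^2y^2}2+\int(e^{-yx}-1+yx)\cos(tx)\,\Pi(dx)+y\int x(1-\cos tx)\,\Pi(dx).$$
The first three terms are at most $C(1+y^2)e^{r_0|y|}$. By (5.3) and the Cauchy–Schwarz inequality, the last is at most
$$2|y|\int|r|\min(1,|tr|)\,\Gamma(dr)\le C|y|\sqrt{\beta(|t|)}\le c_*\beta(|t|)+Cy^2 .$$
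Now use (a) and $H(|z|/\lambda)\le H(|t|/\lambda)+H(|y|)\le H(|t|/\lambda)+C(1+y^2)$.

(d) Insert (5.3) in (3.3) and differentiate. For each $T$ this gives a real $a_T$ such that
$$t\varphi'(t)/\varphi(t)=ia_Tt-\sigma^2t^2+\int(e^{itr}-1-itr1_{\{|r|\le1/T\}})\,\Gamma(dr).$$
The integrand is at most $C\min(1,t^2r^2)$ in modulus when $T/2\le|t|\le2T$. For $T=1$ and $|t|\ge1$, it is at most $2|t|\min(1,t^2r^2)$. ∎

For $\Lambda>0$ and an integer $N\ge1$, let $\nu_{\Lambda,N}$ be the $N$-fold convolution of the signed measure $\delta_0-\Lambda e^{-\Lambda x}1_{\{x>0\}}dx$, where $\delta_0$ is the unit mass at zero. Then
$$\hat\nu_{\Lambda,N}(z)=\Big(\frac z{z+i\Lambda}\Big)^N .$$

**Lemma 5.6.** *We have $\nu_{\Lambda,N}=\delta_0+\zeta(x)\,dx$, where $\zeta$ vanishes on $(-\infty,0)$ and*
$$|\zeta^{(j)}(x)|\le(N\Lambda)^{j+1}e^{-\Lambda x/2}\qquad(x>0,\ j\ge0).\tag{5.5}$$
*If $T\ge1$, $u\ge1$, $\Lambda=4\lambda Tu$ and $N\ge\beta(T)+1$, then $\nu_{\Lambda,N}*G$ has a density, and*
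$$\|\nu_{\Lambda,N}*G\|_1\le CNe^{-H(T)}u^{-\beta(T)}.\tag{5.6}$$

**Proof.** The binomial theorem gives $\zeta(x)=-\Lambda e^{-\Lambda x}L^{(1)}_{N-1}(\Lambda x)$, in terms of Laguerre polynomials. These satisfy $\{e^{-x}L_n^{(a)}(x)\}'=-e^{-x}L_n^{(a+1)}(x)$. They also satisfy $|L_n^{(a)}(x)|\le\binom{n+a}ne^{x/2}$ for $a,x\ge0$ (Abramowitz and Stegun (1964), 22.14.13). Since $\binom{N+j}{j+1}\le N^{j+1}$, (5.5) follows.

Write $\nu=\nu_{\Lambda,N}$. Split $\hat\nu\varphi$ by a smooth dyadic partition of unity into pieces $\hat g_j$, $j\in\mathbb Z$, supported in $2^{j-1}\le|t|\le2^{j+1}$. For a function $g$ whose transform is supported in such a set, Carlson's inequality $\|g\|_1^2\le C\|\hat g\|_2\|\hat g'\|_2$ gives
$$\|g\|_1\le C\sup_t\{|\hat g(t)|+|t\hat g'(t)|\}.$$
Apply this to the translate of $g_j$ with transform $e^{-ia_{2^j}t}\hat g_j(t)$. On the real line, $|\hat\nu|\le\min(1,|t|/\Lambda)^N$ and $|t\hat\nu'|\le N|\hat\nu|$. By Lemma 5.5(a) and (d), and because $xe^{-c_*x}$ is bounded for $x\ge0$,
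$$\|g_j\|_1\le CN\min(1,x_j)^Ne^{-H(Tux_j)},\qquad x_j=2^{j+1}/\Lambda .$$
By (5.4), this is at most $CNe^{-H(T)}u^{-\beta(T)}\min(x_j,x_j^{-\beta(1)})$. So $\sum_jg_j$ converges in $L^1$ and obeys the bound in (5.6). Its transform is $\hat\nu\varphi$, which identifies it with $\nu*G$. ∎

For a bounded integrable function $\Delta$ and a density $f$, let
$$\chi^2(\Delta,f;G)=\int\frac{(\Delta*G)^2}{f*G},$$
with $0/0=0$. Given $r_0\in(0,1]$, write $G=G_1*G_2*G_2$, where $G_2$ is compound Poisson with Lévy measure $\frac12\Pi1_{\{|x|>r_0\}}$. The law $G_1$ is nondegenerate and self-decomposable, with Lévy measure supported in $[-r_0,r_0]$. Its functions $H_1,\beta_1$ satisfy $H_1\ge H-C$ and $\beta_1\le\beta$.

**Lemma 5.7.** $\chi^2(\Delta,f;G)\le C\chi^2(\Delta,f*G_2;G_1)$.

**Proof.** Let $J$ be the Poisson number of jumps of $G_2$, and let $a$ be its mean. The density $\varrho$ of $G_2*G_2$ with respect to $G_2$ is the conditional expectation of $e^{-a}2^J$ given the sum of the jumps. Hence $\int\varrho^2dG_2\le e^a$.

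Put $g=\Delta*G_1$ and $p=f*G_2*G_1$. By the Cauchy–Schwarz inequality,
$$(\Delta*G)^2(x)=\Big\{\int g(x-z)\varrho(z)\,G_2(dz)\Big\}^2\le(p*G_2)(x)\int\frac{g^2}p(x-z)\,\varrho^2(z)\,G_2(dz).$$
Divide by $p*G_2=f*G$ and integrate. ∎

### 5.2. Proofs of Theorem 3.1 and Corollary 3.1

**Proof of Theorem 3.1.** By (2.2), $|\psi_1-1|\le1/4$ and $|\psi_1'|\le1/4$ on $[-1/2,1/2]$. By Lemma 5.3, for large $n$ the function $hJ_1'$ has constant sign and modulus at least $d_0/2$ on $[\tau-h/2,\tau+h/2]$. The bound on $J_1(\tau)$ then gives the assertions about $\tau_h$.

The inequality $v_n\le CV$ is (5.1). Conditioning on $X$ and using Jensen's inequality,
$$v_n^2\ge\int\psi_1^2(u)f(\tau_h+hu)\,du\ge c,$$
because $\max\{P_+(0),P_-(0)\}\ge d_0$. This proves (i).

On $\Omega_n$, for large $n$, Lemma 5.3 gives $\tau-h/8<\tilde\tau\le\tau$. The interval in (2.3) then contains $[\tau-h/8,\tau+h/8]$ and lies in $[\tau-h/2,\tau+h/2]$. On the last interval $\hat J_1$ is strictly monotone, with $|h\hat J_1'|\ge d_0/2$. Also $|\hat J_1(\tau_h)|\le h^{\gamma/4}$. So $\hat J_1$ has a unique zero there, at distance $O(h^{1+\gamma/4})$ from $\tau_h$, and this zero is $\hat\tau$. By the mean value theorem, on $\Omega_n$,
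$$\hat\tau-\tau_h=-\frac{h\hat J_1(\tau_h)}{d\psi_1(0)+o(1)},\qquad h\hat J_1'(\hat\tau)=d\psi_1(0)+o(1),\tag{5.7}$$
where the $o(1)$ terms have deterministic uniform bounds.

The variable $\hat J_1(\tau_h)$ has mean zero and variance $v_n^2/(nh)$. Off $\Omega_n$ we have $|\hat\tau-\tau|\le B-A+h$. Part (ii) now follows from (i), (5.7) and Lemma 5.4.

For (iii), consider any sequence of densities in the class. The centred variables $W_1\{(Y_j-\tau_h)/h\}$ have total variance $nhv_n^2$. Under (A2), or when $y=0$, they are bounded by $CV=o(\sqrt{nh}\,v_n)$. When $y>0$, (5.1) and (3.1) give Lyapunov's condition of order $q$. So Lindeberg's condition holds in every case. With (5.7) it gives the first limit in (3.2). It also implies $\hat v(\tau_h)/v_n\to1$ in probability.

By Minkowski's inequality, on $\Omega_n$,
$$|\hat v(\hat\tau)-\hat v(\tau_h)|\le\frac{|\hat\tau-\tau_h|}h\Big\{\frac1{nh}\sum_{j=1}^n\sup_{|t-\tau|\le h/2}W_1'\Big(\frac{Y_j-t}h\Big)^2\Big\}^{1/2}.$$
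The first factor is $O_P(v_n/\sqrt{nh})$. The second is $O_P(V)$, by (5.1) and (5.2). The product is $o_P(v_n)$, and the second limit in (3.2) follows from (5.7). ∎

**Proof of Corollary 3.1.** (a) Choose $T_0>0$ with $|\varphi|\ge1/2$ on $[-T_0,T_0]$. Then (A1) and (A3) hold with $T=T_0$, $y=0$, $V=2n^{1/4}$ and $h=2C_0/(T_0\log n)$, and $hV^2/n=o(h^{2s+2})$. If $\varphi$ has no real zeros, take the smallest $V$ satisfying (A2), and let $h\to0$ slowly enough for (A1) to hold.

(b) Take $h=n^{-1/(2s+2\beta+1)}$, $\gamma=2s$ and $V=Dh^{-\beta}$ with $D$ large.

(c) Use the same $h$ and $V$, with $y=0$ and $T=\epsilon/h$, where $\epsilon\le1$ is so small that $h\int_{-T}^T\log_-p\le1$. On $[-T,T]$ we have $S\ge2^{-\beta}Dp$. For $D\ge2^\beta$ this gives the second integral inequality in (A3). It also gives $h\int_{-T}^T\log_+S\ge2\epsilon\log(2^{-\beta}D)-1$, which exceeds $C_0$ for large $D$. ∎

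### 5.3. Proof of Theorem 3.2

**Step 1. Upper bounds.** For $T\ge1$ put
$$V^2=e^{\kappa H(T)+C_1\beta(T)},\qquad h=\begin{cases}C_0/T&\text{for }\mathcal F,\\ \beta(1)/\{T\beta(T)\}&\text{for }\mathcal F_0.\end{cases}\tag{5.8}$$
Take $y=0$ if $\kappa=2$ and $y=T$ if $\kappa=1$. For large $C_1$, Lemma 5.5(a) gives (A2) in the case of $\mathcal F$. In the case of $\mathcal F_0$, Lemma 5.5(a) and (b) give the requirement on $M$, and also $\log S\ge(C_1/2-C)\beta(T)$ on $[-T,T]$. So (A3) holds for a large $C_1$ that does not depend on $T$.

In case (i) take $\gamma=2s$ and $T=\epsilon_0T_n$, with $\epsilon_0\in(0,1)$. Then $\beta(T)\asymp\beta(T_n)$, so $h\asymp h_n$. By (5.4) and (3.4),
$$V^2\le nT_n^{-2s-1}\exp[-\{\kappa\log(1/\epsilon_0)-C_1\}\beta(T)].$$
Also $1/(hT_n)\le C\beta(T)$. Hence, for any prescribed $D\ge0$, a small $\epsilon_0$ gives
$$V^2/(nh)\le Ch^{2s}e^{-D\beta(T)}.\tag{5.9}$$
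Thus (A1) holds, and Theorem 3.1(ii) bounds the mean squared error by $Ch^{2s+2}$.

In case (ii), $\beta$ is bounded, $h\asymp1/T$ and $V^2=T^{\kappa\beta_\infty+o(1)}$. For any $\gamma>0$, the choice $T=n^{1/(1+\kappa\beta_\infty+2\gamma)}$ gives (A1). The mean squared error is then $O(h^2)$, and a small $\gamma$ gives the stated bound.

**Step 2. Asymptotic normality.** Only the case $\kappa=1$ needs an argument. We show that under (5.8), for large $T$,
$$v_n^2\ge c\,e^{H(T)-C\beta(T)},\tag{5.10}$$
with constants independent of $\epsilon_0$. This implies (3.1). In case (i), use (5.9) with $D$ large. In case (ii), note that $V/v_n$ is bounded.

If $\Pi=0$, then $H\le\beta$ and (5.10) follows from $v_n\ge c$. Otherwise translate so that $\tau=0$. Choose $r_0$, uniformly over the class, so that $k(2r_0)>0$ and $f\ge d_0/2$ on $(0,3r_0)$. Then
$$(f*G_2)(x)\ge ce^{-Cx^2}\qquad(x>0).\tag{5.11}$$
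For $x<3r_0$ this follows from the event that $G_2$ has no jump. For larger $x$, use the event that it has exactly $j=\lfloor x/r_0\rfloor-1$ jumps, all in $(r_0,r_0+r_0/j)$. This event has probability at least $c(c/j)^j/j!$, and on it the sum of the jumps lies in $(x-2r_0,x)$.

Let $N=\lceil\beta(T)\rceil+1$ and $\Lambda=4\lambda\epsilon_1T$, and put $g=1_{[0,h/4]}*\nu_{\Lambda,N}$. Since $hN\Lambda\le C\epsilon_1$, (5.5) gives
$$|g(x)-1_{[0,h/4]}(x)|\le C\epsilon_1e^{-\Lambda x/2}1_{\{x>0\}}.$$
Let $R=1+2H(T)/\Lambda$ and $g_R=g1_{[0,R]}$. The function $\psi_1\{(x-\tau_h)/h\}$ is at least $3/4$ on $[0,h/4]$, and its $L^1$ norm on $(0,\infty)$ is at most $Ch$. So we can fix $\epsilon_1\in(0,1)$ such that
$$\int g_R(x)\psi_1\{(x-\tau_h)/h\}\,dx\ge h/8 .\tag{5.12}$$

Apply (5.6) to $G_1$, with $\epsilon_1T$ in place of $T$, and then use (5.4). This gives
$$\|g_R*G_1\|_1\le\|g*G_1\|_1+\|g-g_R\|_1\le ChNe^{-H(\epsilon_1T)}+CT^{-1}e^{-H(T)}\le Che^{-H(T)+C\beta(T)}.$$
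For $1\le t\le T$ we have $\beta(t)\le t\sqrt{\beta(1)\beta(T)}$. Hence $H(T)\le CT\sqrt{\beta(T)}$ and $R^2\le C\beta(T)$. By (5.11), $|g_R|\le Ce^{C\beta(T)}f*G_2$. Lemma 5.7 now gives
$$\chi^2(g_R,f;G)\le Ce^{C\beta(T)}\|g_R*G_1\|_1\le Che^{-H(T)+C\beta(T)}.$$

The left side of (5.12) equals $\int W_1\{(x-\tau_h)/h\}(g_R*G)(x)\,dx$. By the Cauchy–Schwarz inequality, its square is at most $hv_n^2\,\chi^2(g_R,f;G)$. This proves (5.10).

**Step 3. Two densities with different endpoints.** For the lower bounds we may take $A=0$. Let $\theta=2d_0$ and $f_0(x)=\theta e^{-\theta x}1_{\{x>0\}}$. For large $T$, put $\Lambda=4\lambda T\ge2\theta$, $N=\lceil\beta(T)\rceil+1$ and $\nu=\nu_{\Lambda,N}$. Let
$$0<\delta\le c_0(N\Lambda)^{-s-1},\tag{5.13}$$
where $c_0\le\min(1/4,B-A)$ is small.

Since $\delta N\Lambda\le1/4$, the Volterra equation $\rho+\zeta*\rho=f_0$ on $(0,\delta]$ is solved by a Neumann series, and $|\rho-f_0|\le\theta/3$ there. Extend $\rho$ by zero. Then $0\le\rho\le2f_0$. Differentiating the equation gives $|\rho'|\le CN\Lambda$ on $(0,\delta)$, so $\rho$ has total variation at most $C$. Consequently
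$$|\hat\rho(t+iy)|\le C\min(\delta,1/|t|)\qquad(y\ge-\theta/2).\tag{5.14}$$

Set $\Delta=\rho*\nu$ and $f_1=f_0-\Delta$. Then $\int\Delta=0$, and $f_1$ vanishes to the left of $\delta$. For $x>\delta$, (5.5) gives
$$|\Delta^{(j)}(x)|\le Cc_0(N\Lambda)^{j-s}e^{-\theta x},\qquad j\le\ell+1.$$
For small $c_0$, the case $j=0$ gives $|\Delta|\le f_0/4$ on $(\delta,\infty)$. The cases $j=\ell$ and $j=\ell+1$ bound the Hölder seminorm of $\Delta^{(\ell)}$, of order $s-\ell$, by $Cc_0$. Thus for large $L$ both $f_0$ and $f_1$ belong to $\mathcal F_0$, with endpoints $0$ and $\delta$.

Write $\chi^2=\chi^2(\Delta,f_0;G)$. Steps 4 and 5 prove two bounds. First, if $\kappa\beta(T)-1$ is positive and bounded away from zero, then
$$\chi^2\le CN^2\delta^2Te^{-\kappa H(T)}.\tag{5.15}$$
Second, for fixed $T$ and $0<a<\min\{1,\kappa\beta(T)\}$,
$$\chi^2\le C_{T,a}\,\delta^{1+a}.\tag{5.16}$$

**Step 4. Endpoints with $\kappa=2$.** Choose $r_0\le1$ with $\Pi[-2r_0,-r_0)>0$, and let $p=f_0*G_2*G_1$. Consider the event that the $G_1$ variable lies in a fixed bounded interval of positive probability, and that $G_2$ has exactly $j+j_0$ jumps, all in $[-2r_0,-r_0)$. For a suitable fixed $j_0$, these events show that
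$$p(x)\ge ce^{-\theta x}\quad(x\ge0),\qquad p(x)\ge c^jj^{-j}\quad\text{on } I_j=[-jr_0,-(j-1)r_0),\quad j\ge1 .$$

By Plancherel's theorem and Lemma 5.5(c), applied to $G_1$, for $y\ge-\theta/2$,
$$\int e^{-2yx}(\Delta*G_1)^2(x)\,dx\le\mathcal I\exp\{C(1+y^2)e^{r_0|y|}\},$$
where
$$\mathcal I=\sup_{y\ge-\theta/2}\int|\hat\Delta(t+iy)|^2e^{-2H(|t+iy|/\lambda)}\,dt .$$
Use $y=-\theta/2$ on $[0,\infty)$ and $y=3\log j/(4r_0)$ on $I_j$. With Lemma 5.7 this gives
$$\chi^2\le C\mathcal I\Big[1+\sum_{j\ge1}C^jj^{\,j-3(j-1)/2}\exp\{Cj^{3/4}(1+\log^2j)\}\Big]\le C\mathcal I .$$

For $\operatorname{Im}z\ge-\Lambda/2$ we have $|\hat\nu(z)|\le\min(1,2|z|/\Lambda)^N$. Together with (5.4), (5.14) and $N\ge\beta(T)$, this yields
$$\mathcal I\le Ce^{-2H(T)}\int\min(\delta,1/|t|)^2\min\big\{1,|t/(\lambda T)|^{-2\beta(T)}\big\}\,dt.\tag{5.17}$$
Both (5.15) and (5.16) follow. In this case the factor $N^2$ in (5.15) is not needed.

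**Step 5. Endpoints with $\kappa=1$.** Let $p=f_0*G$ and $g=\rho*G$, so that $0\le g\le2p$. For $u\ge1$ put $g_u=g*\nu_{u\Lambda,N}$. Then $g_1=\Delta*G$. By (5.5) and (5.6),
$$|g_u-g|\le\Theta up,\qquad \|g_u\|_1\le C\delta Ne^{-H(T)}u^{-\beta(T)},$$
where $\Theta=C\delta N\Lambda$. For small $c_0$ we have $\Theta\le1$.

On $E_u=\{g>2\Theta up\}$, the first inequality gives $g\le2|g_u|$. Hence $\int_{E_u}g\le2\|g_u\|_1$. The set $E_u$ is empty for $u\ge1/\Theta$.

Outside $E_1$ we have $g_1^2/p\le3\Theta|g_1|$. On $E_u\setminus E_{2u}$ we have $|g_1|\le2g$, and so $g_1^2/p\le16\Theta ug$. Summing over $u=2^j$ gives
$$\chi^2\le C\Theta\delta Ne^{-H(T)}\sum_{j\ge0:\ 2^j\le1/\Theta}2^{j\{1-\beta(T)\}} .$$
This implies (5.15) and (5.16).

**Step 6. The class $\mathcal F$.** Let $e_0(x)=\theta e^{-2\theta x}1_{\{x>0\}}$, and now take
$$f_0(x)=e_0(x)+\frac1{2\pi(1+x^2)},\qquad \rho=e_01_{[0,\delta]},\qquad 0<\delta\le c_0T^{-s-1}.$$
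Let $\zeta_0$ be a real Schwartz function with $\hat\zeta_0=1$ on $[-\lambda,\lambda]$. Put $\Delta=\rho-\rho*\{T\zeta_0(T\cdot)\}$ and $f_1=f_0-\Delta$. The $j$th derivative of the convolution term is at most $Cc_0T^{j-s}/(1+x^2)$ in modulus. As in Step 3, $f_0$ and $f_1$ belong to $\mathcal F$, with jumps at $0$ and $\delta$.

We have $(f_0*G)(x)\ge c/(1+x^2)$, so
$$\chi^2\le C\int\{|\hat\Delta\varphi|^2+|(\hat\Delta\varphi)'|^2\}.$$
Here $|\hat\Delta|+|\hat\Delta'|\le C\min(\delta,1/|t|)1_{\{|t|\ge\lambda T\}}$. By Lemma 5.5(a) and (d), $|\varphi|+|\varphi'|\le Ce^{-H(|t|/\lambda)}$ for $|t|\ge1$. By (5.4), $\chi^2$ is therefore bounded by the right side of (5.17). So (5.16) holds, and (5.15) holds with $N$ replaced by $1$.

**Step 7. Lower bounds.** If $n\chi^2\le C$, the chi-squared divergence between the two laws of the sample is at most $e^C-1$. The two-point bound (Tsybakov (2009), Theorem 2.2) then gives $R_n\ge c\delta$.

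In case (i) take $T=T_n$. For $\mathcal F_0$, take equality in (5.13), so that $\delta\asymp h_n^{s+1}$. By (5.15) and (3.4),
$$n\chi^2\le CN^2\delta^2T_n^{2s+2}\le C .$$
For $\mathcal F$, take $\delta=c_0T_n^{-s-1}$ and use the same calculation with $N$ replaced by $1$. In both cases $R_n\ge ch_n^{s+1}$.

In case (ii), take any $a\in(0,\kappa\beta_\infty)$ and fix a large $T$ with $\kappa\beta(T)>a$. For large $n$ the choice $\delta=n^{-1/(1+a)}$ is admissible, and (5.16) gives $R_n\ge cn^{-1/(1+a)}$. Since $a$ can be arbitrarily close to $\kappa\beta_\infty$, this matches the upper bound of Step 1. ∎
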